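# Negative Samples or Prototypes: The Mini-batch Size Needed by Any Self-supervised Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance discriminative learning is commonly run with more negative samples than there are downstream classes, whereas clustering-based learning tolerates small mini-batches. Existing explanations analyze particular losses, so they cannot tell whether a better loss would remove the need for many negatives. We answer this question for all mini-batch losses at once.

Given $C$ balanced classes, we ask only that a loss rank feature extractors with 99% downstream accuracy above those with 1% accuracy. No function of a mini-batch of size $B=o(\sqrt{C/\ln C})$ can do this, even with infinite data and access to labels. For $B$ between orders $\sqrt C$ and $C/\ln C$, the best possible gap is an $\exp(-\Theta(C/B))$ fraction of the range of the loss. Hence $\Theta(C/\ln C)$ negatives are necessary and sufficient for an inverse-polynomial gap. These results hold for every class-preserving augmentation and every feature dimension of at least two.

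In contrast, one negative suffices when the loss learns parameters for $C$ clusters. For a constant gap, the required product of the mini-batch size and the number of learned bits is $C$, up to logarithmic factors.

## 1 Introduction

Instance discriminative methods such as SimCLR (Chen et al., 2020) compare two views of an input with $K$ negative samples. Their downstream accuracy typically improves with $K$, which makes the mini-batch size a major cost of training.

Nozawa and Sato (2021) explained this behavior through the coupon collector's problem. The supervised loss enters their bound on InfoNCE once the sampled classes cover all $C$ classes, which takes $K\approx C\ln C$. They also suggested that prototypes stand in for class means, and that this is why SwAV (Caron et al., 2020) works with small mini-batches.

Later work cast doubt on any need for a large $K$. Awasthi et al. (2022) showed that, in an idealized model with unrestricted feature extractors, the InfoNCE minimizer is perfect already at $K=1$. In practice, however, no available feature extractor is perfect, and the loss has to choose among imperfect ones. Must $K$ then grow with $C$, however the loss is designed? Do prototypes really change the answer?

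**Contributions.** We show that the answer to both questions is yes.

- Section 3 determines how well any mini-batch loss can distinguish good features from bad ones. It also gives two fixed feature extractors that polynomially many small mini-batches cannot tell apart through their similarities.
- Section 4 shows that learned cluster parameters remove the obstruction, and determines their exchange rate against negative samples.

| Objective | Requirement | Mini-batch size |
|---|---|---|
| Any mini-batch loss | Correct ranking | $\sqrt C$, up to a factor $O(\sqrt{\ln C})$ |
| Any mini-batch loss | Inverse-polynomial gap | $\Theta(C/\ln C)$ |
| Loss with $P\le C$ learned bits | Constant gap | $C/P$, up to logarithms |
| Loss with $C$ gated prototypes | Correct ranking | $2$ suffices |

## 2 Self-supervised Learning with General Mini-batch Losses

### 2.1 Self-supervised representation learning step

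We use the model of Nozawa and Sato (2021) with balanced classes.

**Definition 1 (Data Generation Process).** Draw a class $c$ uniformly from $[C]$ and an input $\mathbf x\sim\mathcal D_c$. Apply independent random augmentations to $\mathbf x$ to obtain a fixed number, at least two, of *views*. Every view determines its class. A *mini-batch* consists of $B=K+1$ independent samples with their views.

A feature extractor $\mathbf f$ maps views to unit vectors in $\mathbb R^h$, where $h\ge2$.

**Definition 2 (Mini-batch Loss).** A mini-batch loss is any real function $\ell$ of the features of all views in a mini-batch. Its expectation is denoted by $L(\mathbf f)$.

We assume no continuity, convexity or symmetry. The definition includes InfoNCE at any temperature, the spectral contrastive loss, in-batch hard negative mining, and penalties on the batch covariance.

### 2.2 Supervised learning step

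We test a loss on feature extractors whose quality does not depend on the choice of downstream classifier. Fix any *codebook* of distinct unit vectors $\mathbf u_1,\dots,\mathbf u_C$.

**Definition 3 (Good and Bad Feature Extractors).** A feature extractor is *collapsed* if it maps every view of class $c$ to $\mathbf u_{\sigma(c)}$, for some $\sigma:[C]\to[C]$. Its *blocks* are the nonempty fibers of $\sigma$. Given $\varepsilon\in(0,1/4]$, it is

- *good* if it has at least $(1-\varepsilon)C$ blocks of size one;
- *bad* if it has at most $\varepsilon C$ blocks.

The mean classifier predicts the class whose mean feature has the largest inner product with the given feature. It is correct on every block of size one, so its accuracy on a good extractor is at least $1-\varepsilon$. On a bad extractor, every classifier has accuracy at most $\varepsilon$.

Both kinds align positive pairs perfectly and have no within-class variance. The remainder terms that measure within-class deviation in existing bounds therefore vanish on them.

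**Definition 4 (Separation Gap).**
$$
\Gamma(B)=\sup_{0\le \ell\le1}\Big[\min_{\mathbf g\text{ bad}}L(\mathbf g)-\max_{\mathbf f\text{ good}}L(\mathbf f)\Big],
$$
where the supremum is over losses on mini-batches of size $B$.

The gap is nonnegative and nondecreasing in $B$. A loss takes finitely many values on collapsed extractors, so it can always be rescaled to $[0,1]$ there. Thus $\Gamma(B)=0$ means that for *every* real-valued loss there is a hypothesis class $\{\mathbf f,\mathbf g\}$ that contains a good extractor and has a bad one as an exact population minimizer.

## 3 Bounds for Every Mini-batch Loss

### 3.1 Main Result

**Theorem 1 (Mini-batch Size Needed by Any Loss).** For every $\varepsilon\in(0,1/4]$ there are $\kappa_1,\kappa_2,C_0>0$ such that the following hold for all $C\ge C_0$, every data generation process and every codebook.

**(a)** If $B\le\kappa_1\sqrt{C/\ln C}$, then $\Gamma(B)=0$.

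**(b)** If $\kappa_2\sqrt C\le B\le\kappa_1C/\ln C$, then
$$
\exp(-\kappa_2C/B)\le\Gamma(B)\le\exp(-\kappa_1C/B).
$$

Part (a) and the upper bound in (b) remain true if the loss may also read the class labels of the mini-batch.

We prove the theorem in Appendix A.2. By monotonicity, $\Gamma(B)\ge C^{-O(1)}$ if and only if $B=\Omega(C/\ln C)$. So the rule that $K$ should scale with $C$ is correct up to a logarithm, although the negatives need to cover only a vanishing fraction of the classes. Since labels do not help, the obstruction cannot be removed by discarding false negatives.

To see the mechanism, take $B=2$, an orthonormal codebook, and a loss that depends only on inner products. Then $L$ is an affine function of the probability that two samples share a block. This probability is

- $1/C$ for a perfect extractor;
- about $1/(\varepsilon C)$ for a bad extractor with blocks of size $1/\varepsilon$;
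- about $\varepsilon^2$ for a good extractor with one block of size $\varepsilon C$.

For large $C$ the bad extractor lies between two good ones, so no affine function prefers both good ones to it. Theorem 1 shows that this obstruction persists for arbitrary losses on much larger mini-batches.

### 3.2 Many Small Mini-batches do not Replace a Large One

One might combine mini-batches nonlinearly instead of averaging a loss, for example by fitting a temperature or by tracking variances across steps. The next result rules out all such uses of within-batch similarities.

**Theorem 2 (One Indistinguishable Pair).** For every $\varepsilon\in(0,1/4]$ and $a>0$ there are $\kappa,C_0>0$ with the following property. For $C\ge C_0$, every data generation process and an orthonormal codebook, there are a good $\mathbf f$ and a bad $\mathbf g$ such that, for all $B\le\kappa C/\ln C$, the laws of their mini-batch Gram matrices are within total variation distance $C^{-a}$. Moreover, the conditional entropies of the class given the feature satisfy
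$$
H(c\mid\mathbf f)\le\varepsilon,\qquad H(c\mid\mathbf g)\ge\ln(1/\varepsilon).
$$

We prove the theorem in Appendix A.3. It implies that no procedure reading the Gram matrices of $C^{a-1}$ independent mini-batches can identify which extractor produced them with success probability above $1/2+1/C$. The entropy bounds show that the two extractors also differ widely in their best attainable supervised cross-entropy.

### 3.3 A Rank Loss Attains the Bounds

The lower bound in Theorem 1(b) comes from a loss that is meaningful beyond collapsed extractors. Let $R$ be the number of negatives more similar to the anchor than the positive is. Let $\mathrm{Acc}_s(\mathbf f)$ be the expected accuracy of the nearest-neighbor classifier with $sC$ independent labeled views. In both definitions, ties are broken uniformly at random.

**Proposition 3 (Rank Loss).** For every integer $s\ge1$ and $\eta\in(0,1)$ there is $\kappa>0$ such that the following holds for $C\ge2$ and $K\ge\kappa\sqrt C$. There are weights $w_0,\dots,w_K$ with $|w_j|\le s(K+1)e^{\kappa C/K}$ and
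$$
|\mathbb E\,w_R-\mathrm{Acc}_s(\mathbf f)|\le\eta
$$
for every $\mathbf f$ whose anchor and positive features are independent given the class.

The proof, in Appendix A.4, applies classical Chebyshev approximation. Collapsed extractors satisfy the independence condition under every augmentation.

## 4 Relation to Clustering-based Representation Learning

### 4.1 Prototypes Need at Most One Negative Sample

A linear classifier $W$ assigns a view $v$ to $j(v)=\arg\max_{j\in[C]}(\mathbf w_j\cdot\mathbf f(v)+b_j)$, with a tie-breaking order that is part of $W$. We regard the $\mathbf w_j$ as prototypes. Let $\mathrm{err}(\mathbf f)$ be the infimum of the supervised error over $W$.

For a positive pair $(v,v^+)$ and an independent negative $v^-$, define the label-free objectives
$$
L_{\rm bal}(\mathbf f)=\inf_W\max_{S\subseteq[C]}\mathbb E\Big[\mathbb I[j(v)\ne j(v^+)]+\mathbb I[j(v)\in S]-\tfrac{|S|}{C}\Big],
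$$
$$
L_{\rm gate}(\mathbf f)=\inf_W\min_{S\subseteq[C]}\mathbb E\Big[1-\mathbb I[j(v)\in S]\big(2\,\mathbb I[j(v^+)=j(v)]-C\,\mathbb I[j(v^-)=j(v)]\big)\Big].
$$
The first uses no negatives. It idealizes the consistency and equipartition requirements of SeLa (Asano et al., 2020) and SwAV. The second uses one negative and needs only minimization, with $S$ switching clusters on or off.

Let $v'$ be a view of an independent input from the class of $v$. We say that the augmentations have *overlap* $\lambda\in(0,1]$ if, for every measurable set $A$ of views,
$$
\mathbb P(v\in A,\ v^+\notin A)\ge\lambda\,\mathbb P(v\in A,\ v'\notin A).\tag{1}
$$

**Proposition 4 (Prototype Objectives).** Under (1), every feature extractor satisfies
$$
\tfrac\lambda2\,\mathrm{err}(\mathbf f)\le L_{\rm bal}(\mathbf f)\le3\,\mathrm{err}(\mathbf f),\qquad
\lambda\,\mathrm{err}(\mathbf f)\le L_{\rm gate}(\mathbf f)\le6\,\mathrm{err}(\mathbf f).
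$$
For collapsed extractors these inequalities hold with $\lambda=1$, without assuming (1).

We prove the proposition in Appendix A.5. Over any hypothesis class, a minimizer of either objective has linear error at most $6/\lambda$ times the best in the class.

For $\varepsilon<1/7$, both objectives rank every good extractor above every bad one. Together with Theorem 1, this proves a separation of the kind suggested by Nozawa and Sato (2021): mini-batches of size at most two with learned cluster parameters, against polynomially large mini-batches without them.

### 4.2 Trading Negative Samples for Learned Parameters

A *parameterized objective* has the form $F\big((L_\theta(\mathbf f))_{\theta\in\Theta}\big)$. Here $\Theta$ is finite, each $L_\theta$ is the expectation of a $[0,1]$-valued mini-batch loss, and $F$ is 1-Lipschitz in the maximum norm. This covers minimization, maximization and min–max optimization over $\log_2|\Theta|$ auxiliary bits. Its gap is its minimum over bad extractors minus its maximum over good ones.

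**Theorem 5 (Trade-off).** Fix $\varepsilon\in(0,1/4]$ and $\gamma>0$. For large $C$, every parameterized objective with gap at least $\gamma$ satisfies
$$
B\ln(2|\Theta|)=\Omega_{\varepsilon,\gamma}(C/\ln C).
$$
Conversely, for every $B\le C$ there is a parameterized objective with gap at least $0.07$ and $\ln|\Theta|\le2C/B+\ln B$.

We prove the theorem in Appendix A.6.

## 5 Related Work

### 5.1 Theory of Negative Samples

Arora et al. (2019) introduced the latent class analysis of contrastive learning. Nozawa and Sato (2021), Ash et al. (2022) and Bao et al. (2022) refined its dependence on $K$. Wang et al. (2026) give a recent bound without conditional independence, and Li et al. (2026) study consistency and generalization. These works concern particular losses or structured families of losses, as do the counterexamples of Arora et al. and Ash et al.

Saunshi et al. (2022) showed that a small contrastive loss can coexist with poor accuracy when augmentations barely overlap. Our obstruction holds even for ideal augmentations. Yuan et al. (2022) avoid large mini-batches by storing statistics across steps, which places their method outside Definition 2. To our knowledge, Theorem 1 is the first determination of the mini-batch size that an arbitrary loss needs for downstream classification.

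### 5.2 Distinct Elements and Polynomial Methods

Counting blocks is the distinct elements problem. Its moment-matching lower bounds and its $C/\ln C$ sample complexity are due to Raskhodnikova et al. (2009), Valiant and Valiant (2011), and Wu and Yang (2018); see also Polyanskiy and Wu (2019). The upper bound in Theorem 1(b) adapts their approach.

Those results concern a single sample. They do not exclude a tiny gap of the correct sign, as Theorem 1(a) does. Nor do they cover many mini-batches from one fixed extractor, as Theorem 2 does.

Several of our tools come from earlier work.

- Lemma 6 is a variant of the dual polynomial of Špalek (2008).
- The use of its decay to handle a constraint on total size follows Bun et al. (2018). Related sign-representation lower bounds appear in Bouland et al. (2017) and Sherstov and Wu (2019).
- The proof of Theorem 2 uses sigma–delta rounding (Daubechies and DeVore, 2003). It is related to moment comparisons for Poisson multinomial distributions (Daskalakis et al., 2015).
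- Proposition 3 combines a moment formula for accuracy, as in Zheng et al. (2018), with the approximation of Newman and Rivlin (1976). Bogdanov and Williamson (2017) give the corresponding degree–weight trade-off for Boolean functions.

### 5.3 Clustering Objectives

Wei et al. (2021) proved that consistency and balance recover classes under an expansion assumption. Our bound for $L_{\rm bal}$ is an elementary version of that argument. The objective $L_{\rm gate}$ is a rescaled spectral contrastive loss (HaoChen et al., 2021) on gated one-hot codes. The product form of Theorem 5 parallels the trade-off between proof length and sample size of Chiesa and Gur (2018).

## 6 Conclusion

The dependence of self-supervised learning on the number of classes is not an artifact of InfoNCE or of its analysis. Every mini-batch loss needs order $C/\ln C$ samples per mini-batch to separate good from bad features by an inverse-polynomial gap. Below roughly $\sqrt C$, it cannot rank them correctly at all. Learned cluster parameters can take the place of these samples.

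**Limitations.** The lower bounds are worst-case over hypothesis classes and do not say that a particular network encounters the hard pairs. The constants are not optimized, and a factor $\sqrt{\ln C}$ remains in the threshold for correct ranking. Theorem 2 needs $h\ge C$. The positive results concern population objectives, and we do not claim that these are easy to optimize.

## A Proofs

We write $x^\pm=\max(\pm x,0)$ for real $x$, and $(m)_a=m(m-1)\cdots(m-a+1)$.

### A.1 Block Sizes with Matching Moments

**Lemma 6.** Let $b\ge2$ and $D\ge1$ be integers, and put $Q=14b^2$. There are reals $\delta_m$, supported on $\{0,1,b\}\cup\{Qi^2:1\le i\le D\}$, such that $\sum_m\delta_mq(m)=0$ for every polynomial $q$ of degree at most $D+1$, and
$$
\delta_1=1,\qquad \delta_b\le-\frac1b,\qquad |\delta_{Qi^2}|\le\frac{8b}{(Qi^2)^2}\,e^{-i^2/(2D)}.\tag{2}
$$
Moreover, $\sum_m m\delta_m^+=\sum_m m\delta_m^-\in[1,1+1/b]$ and $\sum_m\delta_m^+=\sum_m\delta_m^-\in[1,2]$.

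*Proof.* For each of the $D+2$ nonzero nodes $m$, let $P_m=\prod_{m'\ne m}(m-m')$, where the product is over the other nonzero nodes. The divided-difference weights $\nu_m=P_1/P_m$ annihilate polynomials of degree at most $D$. Set $\delta_m=\nu_m/m$ and $\delta_0=-\sum_{m\ge1}\delta_m$. Then $\delta$ annihilates polynomials of degree at most $D+1$.

We have $\nu_1=1$ and $\nu_b=-\prod_i\frac{Qi^2-1}{Qi^2-b}\le-1$. Since $\prod_{j\in[D]\setminus\{i\}}|i^2-j^2|=(D-i)!(D+i)!/(2i^2)$,
$$
|\nu_{Qi^2}|\le\frac{b\,Q^D\,D!^2\cdot2i^2}{(Qi^2/2)^2\,Q^{D-1}(D-i)!(D+i)!}
=\frac{8b}{Qi^2}\prod_{j=1}^i\Big(1-\frac{i}{D+j}\Big).
$$
This proves (2), and it gives $\sum_i|\nu_{Qi^2}|\le1/b$. The claim about first moments follows.

Finally, $\sum_{m\ge1}\delta_m^-\le(1+1/b)/b<1$, so $\delta_0<0$. Hence $\sum_m\delta_m^+\le\sum_m m\delta_m^+\le2$. ∎

### A.2 Proof of Theorem 1

Put $b=\lceil4/\varepsilon\rceil$, $Q=14b^2$ and $\zeta=1/(e^2Q)$. All implicit constants depend only on $b$, and $C$ is large. In Steps 1–4 we fix a loss $\ell\in[0,1]$, which may read labels.

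**Step 1. The averaged loss is a polynomial.** Let $\mathbf m=(m_1,\dots,m_N)$ be nonnegative integers with sum $T\le C$. Split $C$ *slots* into blocks whose sizes are the nonzero $m_i$, together with $C-T$ singletons. Assign classes to slots by a uniform bijection, and codewords to blocks by an independent uniform injection. Let $\Lambda(\mathbf m)\in[0,1]$ be the mean of $L$ over the resulting extractor.

The $B$ samples occupy independent uniform slots. After averaging over the two assignments, the loss depends only on the *pattern* that records which samples share a slot and which share a block.

Suppose a pattern uses $r$ blocks, with $a_1,\dots,a_r\ge1$ distinct slots in them. The number of slot sequences with this pattern is
$$
\sum_{\text{distinct blocks }A_1,\dots,A_r}\ \prod_{j=1}^r(|A_j|)_{a_j},\qquad\text{where }\sum_ja_j\le B.
$$
By inclusion–exclusion, this is a fixed linear combination of products $\prod_l\sum_A|A|^{k_l}$ with $k_l\ge1$ and $\sum_lk_l\le B$. Also $\sum_A|A|^k=C+\sum_i(m_i^k-m_i)$. Hence on $\{T\le C\}$, the function $\Lambda$ agrees with a polynomial $P(\mathbf m)$ of total degree at most $B$.

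**Step 2. Two distributions of block sizes.** Let $1\le D\le\zeta\sqrt C$, and put $m_*=QD^2\le C/(4(b+2))$. With $\delta$ from Lemma 6, define
$$
\pi_\pm(m)=\frac{\delta_m^\pm+C^{-2}\,\mathbb I[0\le m\le D]}{Z},\qquad N=\Big\lfloor\frac{ZCb}{b+2}\Big\rfloor\le3C,
$$
where $Z\in[1,3]$ is the common normalizer. The two distributions have equal moments through order $D+1$.

Draw $m_1,\dots,m_N$ independently, each from either distribution. Then $\mathbb ET\le C-C/(b+2)+1$. For $0\le\theta\le1/(2QD)$, inequality (2) gives $\mathbb E[m_i^2e^{\theta m_i}]=O(D)$. Using $e^x\le1+x+x^2e^x/2$ for $x\ge0$, we obtain
$$
\mathbb P(T>C-m_*)\le\exp\Big(-\frac{\theta C}{2(b+2)}+O(CD\theta^2)\Big)=e^{-\Omega(C/D)},\tag{3}
$$
where $\theta$ is chosen as a small constant multiple of $1/D$.

Write $\mathbb E_\pm$ for expectation under $\pi_\pm^{\otimes N}$, and define
$$
\mathcal E_+=\{T\le C,\ \#\{i:m_i=1\}\ge(1-3/b)C\},
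$$
$$
\mathcal E_-=\{T\le C,\ \#\{i:m_i=b\}\ge(1-3/b)C/b\}.
$$
Extractors arising from $\mathcal E_+$ are good. Those arising from $\mathcal E_-$ have at most $C/b+3C/b$ blocks, so they are bad.

Under their respective laws, the two counts have means at least $N/Z$ and $N/(Zb)$, and $N/Z\ge(1-2/b)C-1$. By Hoeffding's inequality and (3), each event fails under its own law with probability at most $\eta=2e^{-\Omega(C/D)}$. We choose $\eta$ so that it also bounds the probability in (3).

**Step 3. Proof of (a).** Take $D=B$. We first show that, for either sign and every polynomial $q$ of total degree at most $B$,
$$
\max_{\mathbf m\in\{0,\dots,m_*\}^N}|q(\mathbf m)|\le C^{10B}\,\mathbb E_\pm|q|.\tag{4}
$$

Let $\varphi_0=1,\varphi_1,\dots,\varphi_B$ be the orthonormal polynomials of $\pi_\pm$. Each $j\in\{0,\dots,B\}$ has mass at least $1/(3C^2)$, so $|\varphi_k(j)|\le2C$. For $k\ge1$ and integers $0\le m\le C$, Newton's forward difference formula gives
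$$
|\varphi_k(m)|\le2C\sum_{l\le k}2^l\binom ml\le2C(3C)^k\le C^{4k}.
$$
The products $\varphi_\alpha(\mathbf m)=\prod_i\varphi_{\alpha_i}(m_i)$ with $|\alpha|\le B$ form an orthonormal basis of the polynomials of degree at most $B$. There are at most $(N+1)^B\le C^{2B}$ of them, and each is bounded by $C^{4B}$. The expansion $q=\sum_\alpha\mathbb E_\pm[q\varphi_\alpha]\varphi_\alpha$ now proves (4).

Suppose that $\ell$ has a positive gap. Choose $\tau$ strictly inside the gap and put $q=P-\tau$. Then $q<0$ on $\mathcal E_+$ and $q>0$ on $\mathcal E_-$.

If $\kappa_1$ is small, then $B\le\kappa_1\sqrt{C/\ln C}$ implies $\eta C^{10B}\le1/4$. By (4), the complement of $\mathcal E_\pm$ contributes at most a quarter of $\mathbb E_\pm|q|$. Therefore $\mathbb E_+q<0<\mathbb E_-q$. But matching moments give $\mathbb E_+q=\mathbb E_-q$, a contradiction.

**Step 4. Upper bound in (b).** We may assume $B\ge\sqrt C$. Take $D=\lfloor\zeta C/B\rfloor$, and set $\Lambda=0$ on $\{T>C\}$. We change the laws of $m_1,\dots,m_N$ from $\pi_+$ to $\pi_-$ one at a time.

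When changing $m_i$, condition on the other coordinates. By (3), their sum is at most $C-m_*$ except with probability $\eta$. In that case, reserve $m_*$ slots for block $i$ and $m_*-m_i$ singletons. The arrangement of all other slots does not depend on $m_i$.

Condition further on which samples fall in the reserved slots, say $J$ of them, and on the slots of the remaining samples. The conditional probability of each pattern is a sum of terms
$$
(m_i)_a\,(m_*-m_i)_{a'}\,/\,m_*^J,\qquad a+a'\le J.
$$
If $J\le D$, these terms have equal means under $\pi_+$ and $\pi_-$. Moreover,
$$
\mathbb P(J>D)\le\binom BD\Big(\frac{m_*}C\Big)^D\le\Big(\frac{eBQD}{C}\Big)^D\le e^{-D}.
$$
Thus $|\mathbb E_+\Lambda-\mathbb E_-\Lambda|\le N(e^{-D}+\eta)$.

Step 2 gives $\mathbb E_+\Lambda\le\max_{\rm good}L+\eta$ and $\mathbb E_-\Lambda\ge\min_{\rm bad}L-\eta$. Since $C/D\ge B\ge C/B$,
$$
\Gamma(B)\le3C(e^{-D}+\eta)+2\eta\le O(C)\,e^{-\Omega(C/B)}.
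$$
For $B\le\kappa_1C/\ln C$ with $\kappa_1$ small, this is at most $e^{-\kappa_1C/B}$.

**Step 5. Lower bound in (b).** Apply Proposition 3 with $s=1$ and error $0.05$. On a good extractor, the nearest-neighbor rule is correct whenever the test class is a singleton block and appears among the labeled views. Hence $\mathrm{Acc}_1\ge\frac34(1-1/e)>0.47$. On a bad extractor, $\mathrm{Acc}_1\le0.25$.

Let $\bar w=\max_j|w_j|$. The loss $(1-w_R/\bar w)/2$, averaged over tie-breaking, lies in $[0,1]$ and has gap at least $0.05/\bar w$. Since $B\le C\le e^{C/B}$ in the stated range, $\bar w\le e^{O(C/B)}$. ∎

### A.3 Proof of Theorem 2

The preceding argument averages over extractors, whereas here the extractor must stay fixed across mini-batches. We therefore construct integer block counts and compare the full laws directly.

Choose an integer $b\ge4/\varepsilon$ so large that, with $Q=14b^2$,
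$$
\sum_{i\ge1}\frac{8b}{Qi^2}\ln(Qi^2)\le\varepsilon/2.
$$
Set
$$
k=\lceil10(a+4)\rceil,\quad D=\lceil3k\ln C\rceil,\quad m_*=QD^2,\quad S=C^{1/20},\quad r=\lfloor\tfrac1{40}\log_2C\rfloor,\quad p=B/C.
$$
Take $\kappa=1/(160Qk^2)$, so that $pm_*\le\frac1{10}\ln C$. All asymptotics are as $C\to\infty$.

**Step 1. Integer block counts.** By Lemma 6, $G(x)=\sum_m\delta_mx^m$ is divisible by $(1-x)^r$. Round the coefficients of $SG(x)/(1-x)^r$ to the nearest integers and multiply back. This gives an integer polynomial of degree at most $m_*$,
$$
\widetilde G(x)=\sum_mg_mx^m=SG(x)+(1-x)^rE(x),\qquad\|E\|_1\le m_*,\tag{5}
$$
where $\|\cdot\|_1$ is the sum of absolute coefficients. The rounding error has norm at most $C^{1/40}m_*$. This is $o(S)$ even after multiplication by any fixed power of $m_*$.

Let $I_\pm$ be the list containing each $m$ with multiplicity $g_m^\pm$. Since $\widetilde G(1)=\widetilde G'(1)=0$, the two lists have the same length $n_0\le3S$ and the same sum $T$. Lemma 6 gives
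$$
(1-o(1))S\le T\le(1+1/b+o(1))S.
$$
The list $I_+$ contains $(1+o(1))S$ ones, and $I_-$ has at most $T/b+o(S)$ nonzero entries.

Let $N=\lceil\sqrt C\rceil$. Give both extractors a common background of $kN$ blocks of each size $1,\dots,m_*$. This uses $o(C)$ classes. Add as many copies of $I_+$ as fit to obtain $\mathbf f$, and equally many copies of $I_-$ to obtain $\mathbf g$, ignoring entries equal to zero. Make the fewer than $T$ remaining classes singletons.

Then $\mathbf f$ has at least $(\frac b{b+1}-o(1))C$ singletons, and $\mathbf g$ has at most $(\frac1b+o(1))C$ blocks. So $\mathbf f$ is good and $\mathbf g$ is bad. By (2) and the choice of $b$,
$$
H(c\mid\mathbf f)=\frac1C\sum_{\text{blocks }A}|A|\ln|A|\le\varepsilon/2+o(1).
$$
Since $\mathbf g$ takes at most $\varepsilon C$ values, $H(c\mid\mathbf g)\ge\ln(1/\varepsilon)$.

**Step 2. Laws as products.** First let the mini-batch size be Poisson with mean $B$. The numbers of samples in different blocks are then independent, with law $\mathrm{Poi}(pm)$ for a block of size $m$. Call the multiset of nonzero counts the *fingerprint*.

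Finite signed measures on fingerprints form a commutative Banach algebra, with convolution given by multiset union and with the $\ell_1$ norm. Let $\phi_m$ be the fingerprint law of one block of size $m$, so that $\phi_0=1$. Put
$$
\psi_m=\phi_m-1,\qquad\Phi=\prod_{m=1}^{m_*}\phi_m^{kN},\qquad\Pi_\pm=\prod_{m\in I_\pm}\phi_m.
$$
Probability laws have norm one. Exchanging one copy of the list at a time shows that the two fingerprint laws differ in norm by at most
$$
C\,\|\Phi(\Pi_+-\Pi_-)\|.\tag{6}
$$

Enumerate a list as $m_1,\dots,m_{n_0}$, and let $e_j$ be the $j$th elementary symmetric polynomial in the $\psi_{m_i}$. Expand $\prod_i(1+\psi_{m_i})$, grouping the subsets of size at least $k$ by their first $k$ elements:
$$
\Pi=\sum_{j<k}e_j+\sum_{i_1<\dots<i_k}\psi_{m_{i_1}}\cdots\psi_{m_{i_k}}\prod_{i>i_k}\phi_{m_i}.\tag{7}
$$

**Step 3. The background suppresses the second sum.** For $m\ge1$, write $\phi_m=(1-u)+u\chi$, where $u=1-e^{-pm}$ and $\chi$ is a probability law. With $Y\sim\mathrm{Bin}(N+1,1-u)$,
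$$
\|\phi_m^N\psi_m\|\le\|\mathrm{Bin}(N+1,u)-\mathrm{Bin}(N,u)\|_1=\mathbb E\Big|1-\frac Y{\mathbb EY}\Big|\le\frac{e^{pm/2}}{\sqrt N}\le C^{-1/5}.
$$
Also $\psi_0=0$. The background $\Phi$ supplies a separate factor $\phi_m^N$ for each of the $k$ factors $\psi_m$ in a term of (7). Hence $\Phi$ times the second sum has norm at most $(n_0C^{-1/5})^k\le C^{-k/10}$.

**Step 4. The first sums nearly agree.** Let $1\le j<k$. The law $\phi_m^j$ is obtained by throwing $\mathrm{Poi}(jpm)$ balls uniformly into $j$ bins and recording the fingerprint. Given the number of balls, this operation does not depend on $m$. Therefore
$$
\Big\|\sum_mg_m\phi_m^j\Big\|\le\|\widetilde G(X)\|_1,\qquad X=e^{jp(z-1)},
$$
where $X$ is viewed as a power series in $z$.

We have $\|X\|_1=1$ and $\|1-X\|_1\le2kp$. The vanishing moments of $\delta$ give
$$
\|G(X)\|_1\le4\sum_{l>D}\frac{(2kpm_*)^l}{l!}\le4e^{-D}e^{2ekpm_*}\le4C^{-2k}.
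$$
By (5),
$$
\|\widetilde G(X)\|_1\le4SC^{-2k}+(2kp)^rm_*\le C^{-k}.
$$
The last inequality holds for large $C$ because $p=O(1/\ln C)$ and $r=\Theta(\ln C)$.

Thus the power sums $\sum_{m\in I_\pm}\phi_m^j$ differ in norm by at most $C^{-k}$ for $1\le j<k$, and they agree for $j=0$. Each has norm at most $n_0$. By Newton's identities and the binomial theorem, $\sum_{j<k}e_j$ is a polynomial of degree less than $k$ in these power sums, with coefficients depending only on $k$. Its two values therefore differ by $O(n_0^kC^{-k})$, which is at most $C^{-k/10}$ for large $C$.

**Step 5. Fixed mini-batch size.** Steps 3 and 4 bound (6) by $3C^{-a-3}$. The total number of samples is a function of the fingerprint. Under both laws it equals $B$ with the same probability, which is at least $1/(e\sqrt B)$. After conditioning on this event, the distance is therefore at most $C^{-a}$.

Given the fingerprint, the partition of the mini-batch by blocks is uniform among partitions with those part sizes. For an orthonormal codebook, this partition determines the Gram matrix. The same bound thus holds for the laws of the Gram matrices. ∎

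### A.4 Proof of Proposition 3

Break ties with independent uniform variables. Condition on the anchor, the positive and the positive's tie-breaker, and let $U$ be the probability that one negative beats the positive. Then $R\mid U\sim\mathrm{Bin}(K,U)$.

Put $M=sC-1$. Each labeled view has the test class with probability $1/C$. In that case its feature and the test feature are distributed as a positive pair. Summing over which labeled view is nearest gives
$$
\mathrm{Acc}_s(\mathbf f)=s\,\mathbb E(1-U)^M.
$$

Let $Y\sim\mathrm{Bin}(2M,1/2)-M$, and let $T_k$ be the Chebyshev polynomials. Substituting $u=\sin^2(\theta/2)$ shows that $(1-u)^M=\mathbb E\,T_{|Y|}(1-2u)$. Take $d=\lceil\sqrt{M\ln(2s/\eta)}\,\rceil$, which is at most $K$ when $\kappa$ is large. By Hoeffding's inequality, dropping the terms with $|Y|>d$ changes this expression by at most $2e^{-d^2/M}\le\eta/s$ on $[0,1]$.

For $k\le d$, write $T_k(1-2u)=\sum_j\beta_{k,j}\binom Kju^j(1-u)^{K-j}$. The weights
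$$
w_j=s\,\mathbb E\big[\beta_{|Y|,j}\,\mathbb I[|Y|\le d]\big]
$$
then have the required accuracy.

It remains to bound $\beta_{k,j}$. Substituting $u/(1-u)=-z^2$ gives
$$
\sum_j\binom Kj\beta_{k,j}(-z^2)^j=\tfrac12\big[(1+z)^{K+k}(1-z)^{K-k}+(1-z)^{K+k}(1+z)^{K-k}\big].
$$
On $|z|=\varrho$ we have $|1\pm z|^2=(1+\varrho^2)(1\pm y)$ for some $y\in[-1,1]$. The function $(1+y)^{(K+k)/2}(1-y)^{(K-k)/2}$ is maximized at $y=k/K$, where it is at most $(1+k/K)^k\le e^{k^2/K}$.

For $0<j<K$, Cauchy's estimate with $\varrho^2=j/(K-j)$ yields
$$
|\beta_{k,j}|\;\mathbb P\big(\mathrm{Bin}(K,j/K)=j\big)\le e^{k^2/K}.
$$
The probability is at least $1/(K+1)$, since $j$ is a mode. Also $|\beta_{k,0}|=|\beta_{k,K}|=1$. Hence $|w_j|\le s(K+1)e^{d^2/K}$, and $d^2=O_{s,\eta}(C)$. ∎

### A.5 Proof of Proposition 4

Fix $W$, and write
$$
p_{cj}=\mathbb P(j(v)=j\mid c),\quad \mu_j=\frac1C\sum_cp_{cj},\quad P_j=\mathbb P(j(v)=j(v^+)=j),\quad P'_j=\frac1C\sum_cp_{cj}^2.
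$$
Condition (1) gives
$$
\mu_j-P_j\ge\lambda(\mu_j-P_j').\tag{8}
$$
For collapsed extractors $P_j=P_j'$, so (8) holds with $\lambda=1$.

The value of the balanced objective at $W$ is $\alpha+\beta$, where $\alpha=\sum_j(\mu_j-P_j)$ and $\beta=\frac12\sum_j|\mu_j-1/C|$. The value of the gated objective at $(W,S)$ is
$$
1-\sum_{j\in S}(2P_j-C\mu_j^2)=\sum_{j\in S}\Big[2(\mu_j-P_j)+C\big(\mu_j-\tfrac1C\big)^2\Big]+\frac{C-|S|}C.\tag{9}
$$

**Upper bounds.** If $W$ has supervised error $\xi$, then $\alpha\le2\xi$ and $\beta\le\xi$. This proves the bound for $L_{\rm bal}$. With $S=\{j:\mu_j\le2/C\}$, expression (9) is at most $2\alpha+2\beta\le6\xi$.

**Lower bound for $L_{\rm bal}$.** Let $j_c$ maximize $p_{cj}$ over $j$. Summing (8) and using $\sum_jp_{cj}^2\le p_{cj_c}$ gives $\mathbb P(j(v)\ne j_c)\le\alpha/\lambda$. The set $S=\{j_c:c\in[C]\}$ thus has $\mu$-mass at least $1-\alpha/\lambda$, so $|S|/C\ge1-\alpha/\lambda-\beta$.

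Match each $j\in S$ to one class with $j_c=j$, and extend the matching to a permutation. The relabeled linear classifier has error at most
$$
1-|S|/C+\alpha/\lambda\le2(\alpha+\beta)/\lambda.
$$

**Lower bound for $L_{\rm gate}$.** Let $a_j=\max_cp_{cj}$. Then $2P'_j-C\mu_j^2\le2a_j\mu_j-C\mu_j^2\le a_j^2/C$. Applying (8) to the right side of (9) shows that (9) is at least $\lambda\big(1-\frac1C\sum_ja_j^2\big)$.

Assign each $j$ to a class attaining $a_j$. The values $a_j$ assigned to one class sum to at most one, so the sum of their squares is at most their maximum. Match each class that received an index to its best one, and extend to a permutation. The relabeled classifier has accuracy at least $\frac1C\sum_ja_j^2$. Hence (9) is at least $\lambda\,\mathrm{err}(\mathbf f)$. ∎

### A.6 Proof of Theorem 5

**Lower bound.** Estimate each $L_\theta$ by its average $\widehat L_\theta$ over $n=\lceil8\ln(2|\Theta|)/\gamma^2\rceil$ independent mini-batches. The sub-Gaussian maximal inequality gives
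$$
\mathbb E\max_\theta|\widehat L_\theta-L_\theta|\le\sqrt{\ln(2|\Theta|)/(2n)}\le\gamma/4.
$$
So $F((\widehat L_\theta)_\theta)$ is a loss on a single mini-batch of size $nB$. Its range has length at most one, and its gap is at least $\gamma/2$.

By Theorem 1(b) and monotonicity, $\Gamma(B')\le1/C$ for all $B'\le\kappa_1C/\ln C$. For large $C$, this forces $nB>\kappa_1C/\ln C$.

**Upper bound.** Split the codebook into $B$ groups, each of size at most $2C/B$. For a subset $S$ of group $i$, let $\ell_{i,S}$ indicate that no feature of the mini-batch lies in $S$. There are at most $B\,2^{2C/B}$ such losses. Define
$$
F=\frac1B\sum_{i=1}^B\max_S\Big[L_{i,S}-\big(1-|S|/C\big)^B\Big],
$$
which is 1-Lipschitz in the maximum norm.

Let $z_i$ be the number of unused codewords in group $i$. Every used codeword has probability at least $1/C$, so $S$ has probability at least $(|S|-z_i)/C$. The $i$th maximum is therefore at most $Bz_i/C$.

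Taking $S$ to be the unused codewords shows that the $i$th maximum is at least $1-e^{-Bz_i/C}$. This is at least $0.43\,Bz_i/C$, because $Bz_i/C\le2$.

Thus $F\le\varepsilon$ on good extractors and $F\ge0.43(1-\varepsilon)$ on bad ones. For $\varepsilon\le1/4$, the gap is at least $0.07$. ∎
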